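\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LLB}{\textsc{FaultTolerantLLB}}
\newcommand{\FO}{\textsc{FixOutliers}}

\title{A Short Analysis of Deterministic Fault-Tolerant Local Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kowalski and Olkowski gave a deterministic algorithm that approximates the
average of $n$ inputs from $[0,1]$ on a well-connected graph while an adaptive
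adversary causes crash or omission failures at $t$ nodes. The algorithm runs
local averaging followed by iterated medians, and a node that hears from too
few neighbors during the second stage drops out.

We give a short, self-contained proof of their main theorem, for the same
algorithm and with the same constants, after correcting two misprints. Let $r$
be the ratio of the lower to the upper degree bound. If $t<n/10$ and
$t<(\frac{40}{81}r^2-\frac29r)n$, then at least $n-\frac32t$ nodes stay active.
If $r>1/2$, $\eps\ge2/n$, and $t$ is below their explicit threshold for accuracy
$\eps$, then every active node ends within $\eps$ of the average. The only
outside fact used is the variational formula for the second eigenvalue. One test
vector in that formula shows both that few nodes drop out and that the volume
of the outliers halves in every median round.
\end{abstract}

\section{Introduction}

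In fault-tolerant {\bf\em local load balancing (LLB)}, each of $n$ nodes holds a
number in $[0,1]$ and at most $t$ nodes fail. All but $O(t)$ nodes must compute
a good approximation of the mean $\mu$ of the $n$ numbers. We use the model of
Kowalski and Olkowski~\cite{KO}.

{\bf Message-passing system.}
The nodes are the vertices of a graph $G$ and exchange messages with their
neighbors in synchronous rounds. They know $n$ and bounds $\dmin,\dmax$ on the
degrees. As in~\cite{KO}, arithmetic on loads is exact, and one load counts as
one machine word.

{\bf Process failures.}
Under {\em omission failures}, any message with a faulty sender or a faulty
receiver may be lost. All other messages arrive, and none is altered. A node
that {\em crashes} delivers an arbitrary subset of its messages in that round
and then stops. For the other nodes, this is the same as an omission failure in
which the node loses all its later traffic. It therefore suffices to analyze
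omissions.

{\bf Adversary.}
The adversary is adaptive and has full information. We argue about an arbitrary
fixed execution, so the way in which it is chosen plays no role.

\subsection*{Our contributions}

We give a simpler proof of the main result of~\cite{KO}, their Theorem~1. It
concerns the algorithm \LLB, which performs $\tau_1$ rounds of averaging and
$\tau_2$ rounds of medians, after which each node is either {\em active} or
{\em silent}. Throughout, $n\ge4$, logarithms are to base~$2$, and
\[
r=\frac{\dmin}{\dmax},\qquad
\tau_1=\Big\lfloor\frac{32\log n}{r^2}\Big\rfloor,\qquad
f=\Big(1-\frac{\dmax+1}{2\dmin}\Big)\Big(\frac{40}{27}r^2-\frac29r\Big).
\]

\begin{theorem*}[Theorem~\ref{thm:main} in Section~\ref{sec:llb}, abridged]
Run \LLB{} with $\tau_2\ge\lfloor\log n\rfloor$ on a
$(\dmin,\dmax)$-well-connected graph with at most $t$ faulty nodes. Then:

$(i)$ it takes $\tau_1+\tau_2$ rounds, and a node sends at most $\dmax$ words per round;

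$(ii)$ all outputs lie in the interval spanned by the inputs;

$(iii)$ if $t<n/10$ and $t<(\frac{40}{81}r^2-\frac29r)n$, at least $n-\frac32t$ nodes stay active;

$(iv)$ if $r>1/2$, $\eps\in[2/n,1]$ and $t<\frac{\eps}{3\tau_1}nf$, every active node is within $\eps$ of $\mu$.
\end{theorem*}

This statement differs from the printed one in the following ways.
\begin{itemize}
\item Part $(iii)$ is printed with $\frac4{81}$, which makes its hypothesis
impossible. We prove it with $\frac{40}{81}$, as in \cite[Lemma~9]{KO}. The bound
$t<n/10$ is the standing assumption of \cite[Section~3]{KO}, and it cannot simply
be dropped (Remark~\ref{rem:bip}).
\item The printed length of the second stage is
$\log n/\log(\frac{34}{15}-\frac43r)$, which is negative for $r>19/20$. For
$r>1/2$ its absolute value, when defined, exceeds $\log n$. It is therefore
covered by our condition on $\tau_2$.
\item In~\cite{KO}, part $(iv)$ speaks about the set of nodes supplied by
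$(iii)$, whose hypothesis forces $r>9/20$. In that range $f>0$ forces $r>1/2$,
so this condition loses nothing.
\item The condition $\eps\ge2/n$ comes from \cite[Lemma~8]{KO}. It follows from
the other hypotheses of $(iv)$ unless $t=0$.
\end{itemize}

The analysis in~\cite{KO} has eleven lemmas. It compares the execution with
three auxiliary processes, and it invokes Cheeger's inequality and a mixing
theorem for random walks. It then builds two core subgraphs and grows a set of
accurate nodes from the second. The proof here needs one inequality about pairs
of sets (Lemma~\ref{lem:pair}) and three observations.
\begin{enumerate}
\item A round of failures adds at most $t/2$ to the total load in excess of
$\mu$, and averaging never increases this excess. So the first stage leaves few
outliers (Lemma~\ref{lem:avg}).
\item A correct node falls silent only if more than a third of its neighbors are
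faulty or already silent. By Lemma~\ref{lem:pair}, few nodes can do so
(Lemma~\ref{lem:silent}).
\item A node with too large a median has at least $\dmin/3$ neighbors whose
values were too large one round earlier. By Lemma~\ref{lem:pair}, the volume of
such nodes halves (Lemma~\ref{lem:halve}).
\end{enumerate}
The main saving comes from following the inaccurate nodes rather than the
accurate ones. A lost message cannot supply a wrong value, so the third
observation never has to mention which nodes are faulty. No core subgraph is
needed, and the proofs of $(iii)$ and $(iv)$ are independent of each other.

\subsection*{Related work}

The algorithm and the theorem are due to Kowalski and Olkowski~\cite{KO}, and we
know of no other proof. From their analysis we keep the plan of bounding the load
misplaced by failures and then counting outliers by Markov's inequality. Their
applications to counting and consensus are not reexamined here.

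The spectral analysis of diffusive load balancing goes back at least to
Cybenko~\cite{Cyb}. Writing a perturbed diffusion as the ideal one plus
propagated errors is the method of Rabani, Sinclair and Wanka~\cite{RSW}.
Lemma~\ref{lem:pair} is a one-sided variant of the expander mixing lemma of Alon
and Chung~\cite{AC}. Counting the edges at the first nodes that drop out is the
idea behind Upfal's core construction~\cite{Upf}, which is also used
in~\cite{KO}. We apply it directly to the execution.

Mossel, Neeman and Tamuz~\cite{MNT} and Zehmakan~\cite{Zeh} showed that a small
minority dies out under majority dynamics on regular graphs with a two-sided
eigenvalue bound. Lemma~\ref{lem:halve} adapts this argument to unequal degrees,
lost messages and a one-sided bound. Viewing a median rule as a majority rule
through a threshold is standard; see, e.g.,~\cite{DGMSS}.

\paragraph{Organization of the paper.}
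Section~\ref{sec:prelim} fixes notation and states the inequality for pairs of
sets. Section~\ref{sec:llb} recalls the algorithm, states the three remaining
lemmas and derives the theorem. The lemmas are proved in
Sections~\ref{sec:proofs2} and~\ref{sec:proofs3}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph notation.}
Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, and let $N(v)$ be the set
of neighbors of $v$. For $S,T\subseteq V$, put $\vol(S)=\sum_{v\in S}\deg(v)$.
Let $E(S)$ be the number of edges inside $S$, and let $e(S,T)$ be the number of
adjacent ordered pairs in $S\times T$. The sets $S$ and $T$ may overlap. We write
$\one_S$ for the indicator vector of $S$, and $\one=\one_V$.

\paragraph{Spectral graph theory.}
Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees, and $L=D-A$.
Let $\lambda_2$ be the second smallest eigenvalue of the normalized Laplacian
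$D^{-1/2}LD^{-1/2}$. Put
\[
\eta=\frac1{10\log\log n}\le\frac1{10}.
\]

\begin{definition}[\cite{KO}]
For $0<\dmin\le\dmax$, the graph $G$ is {\em $(\dmin,\dmax)$-well-connected} if
all its degrees lie in $[\dmin,\dmax]$ and $\lambda_2\ge1-\eta$.
\end{definition}

From now on $G$ is such a graph. The kernel of its normalized Laplacian is
spanned by $D^{1/2}\one$. The variational formula for $\lambda_2$ therefore
gives, for every $z\in\mathbb R^V$,
\begin{equation}\label{eq:var}
z^{\top}Lz\ \ge\ (1-\eta)\sum_v\deg(v)\big(z(v)-\bar z\big)^2,
\qquad\text{where }\ \bar z=\frac{\sum_v\deg(v)z(v)}{\vol(V)}.
\end{equation}

\paragraph{Fault-tolerant properties of graphs.}
Both statements about the median stage rest on the following consequence
of~\eqref{eq:var}.

\begin{lemma}\label{lem:pair}
Let $S,T\subseteq V$ be nonempty, and put $a=\vol(S)$, $b=\vol(T)$ and
$c=\vol(S\cap T)$. Then
\[
\frac{2e(S,T)}{ab}+\frac{2E(S)}{a^2}\ \le\
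\eta\Big(\frac1a+\frac1b+\frac{2c}{ab}\Big)+\frac{4(1-\eta)}{\vol(V)}.
\]
\end{lemma}

\section{Fault-tolerant local load balancing}\label{sec:llb}

The algorithm \LLB{} of~\cite{KO} has two stages. In each stage, $N_i(v)$ denotes
the set of neighbors whose messages reach $v$ in round $i$ of that stage.

\paragraph{Main loop.}
Let $x_0(v)$ be the input of $v$. In round $i=1,\dots,\tau_1$, node $v$ sends
$x_{i-1}(v)$ to its neighbors and sets
\begin{equation}\label{eq:update}
x_i(v)=x_{i-1}(v)+\frac1{2\dmax}\sum_{u\in N_i(v)}\big(x_{i-1}(u)-x_{i-1}(v)\big).
\end{equation}

\paragraph{Procedure \FO.}
All nodes start active, with $y_0(v)=x_{\tau_1}(v)$. In round
$i=1,\dots,\tau_2$, each active node $v$ sends $y_{i-1}(v)$ to its neighbors and
then acts as follows.
\begin{itemize}
\item If $|N_i(v)|<\frac23\dmin$, it becomes silent. It keeps its value and sends
nothing more.
\item Otherwise it sets $y_i(v)$ to a median of the values $y_{i-1}(u)$,
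$u\in N_i(v)$. If there are two middle values, any number between them is allowed.
\end{itemize}
At the end, each node returns its value and its type, active or silent.

Every new value is a convex combination of earlier ones. So all values lie
between the smallest and the largest input, and in particular in $[0,1]$.

\subsection{Analysis of the main loop}

For $z\in\mathbb R^V$, let $\Phi(z)=\sum_v\max\{z(v),0\}$. Thus $\Phi(x_i-\mu\one)$
is the total load in excess of the mean after round~$i$.

\begin{lemma}\label{lem:avg}
$\Phi(x_{\tau_1}-\mu\one)\le\frac12\tau_1t+\frac1n$.
\end{lemma}

\subsection{Procedure \FO{} and final analysis}

The next lemma bounds the number of silent nodes. Condition (a) is the one that
the argument produces naturally, and condition (b) is the one in~\cite{KO}.

\begin{lemma}\label{lem:silent}
At least $n-\frac32t$ non-faulty nodes stay active if either
\[
\text{\rm(a)}\ \ t\le\Big(\frac r6-\frac{3\eta}4\Big)n,
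\qquad\text{or}\qquad
\text{\rm(b)}\ \ t<\frac n{10}\ \text{ and }\ t<\Big(\frac{40}{81}r^2-\frac29r\Big)n.
\]
\end{lemma}

Now fix $\eps>0$. For $0\le i\le\tau_2$, let $B_i$ be the set of nodes, faulty or
not, that are active after round $i$ of \FO{} and have $y_i(v)>\mu+\eps$.

\begin{lemma}\label{lem:halve}
Let $1\le i\le\tau_2$. If $\vol(B_{i-1})\le\big(\frac r6-\frac{5\eta}4\big)\vol(V)$,
then $\vol(B_i)\le\frac12\vol(B_{i-1})$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $G$ be a $(\dmin,\dmax)$-well-connected graph on $n\ge4$ nodes, with inputs in
$[0,1]$ of mean $\mu$. Let $r=\dmin/\dmax$, let
$\tau_1=\lfloor32r^{-2}\log n\rfloor$, and let $\tau_2\ge\lfloor\log n\rfloor$ be
an integer. In every execution of \LLB{} in which at most $t$ nodes suffer crash
or omission failures, the following hold.

$(i)$ The algorithm ends after $\tau_1+\tau_2$ rounds, and each node sends
$O(\dmax(\tau_1+\tau_2)|M|)$ bits, where $|M|$ is the word size.

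$(ii)$ Every returned value lies between the smallest and the largest input.

$(iii)$ If $t<n/10$ and $t<(\frac{40}{81}r^2-\frac29r)n$, then at least
$n-\frac32t$ non-faulty nodes return the type active.

$(iv)$ If $r>1/2$, $\eps\in[2/n,1]$ and $t<\frac{\eps}{3\tau_1}nf$, where
$f=(1-\frac{\dmax+1}{2\dmin})(\frac{40}{27}r^2-\frac29r)$, then every node that
returns the type active returns a value in $[\mu-\eps,\mu+\eps]$.
\end{theorem}

\begin{proof}
Part $(i)$ is read off the algorithm, part $(ii)$ was noted above, and part
$(iii)$ is Lemma~\ref{lem:silent}(b).

For $(iv)$ it suffices to show that $B_{\tau_2}=\emptyset$. The lower bound then
follows on replacing every value $x$ by $1-x$, which maps executions to
executions. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:markov}
\eps|B_0|\le\tfrac12\tau_1t+\tfrac1n .
\end{equation}
If $t=0$, then $B_0$ is empty because $\eps\ge2/n$. Medians of values at most
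$\mu+\eps$ are at most $\mu+\eps$, so every $B_i$ is empty.

Let $t\ge1$. Since
$f=\frac1{27}(2r-1-\frac1{\dmax})(20r-3)\le\frac{17}{27}(2r-1)$, we have
\[
64\le\tau_1t<\tfrac{17}{81}(2r-1)\,\eps n .
\]
This has two consequences. First, $n>256$, so $\eta\le\frac1{30}$. Second, the right
side of~\eqref{eq:markov} is at most $\frac9{17}\tau_1t$, so
$|B_0|\le\frac19(2r-1)n$. Hence
\[
\frac{\vol(B_0)}{\vol(V)}\ \le\ \frac{2r-1}{9r}\ \le\ \frac r6-\frac1{24}
\ \le\ \frac r6-\frac{5\eta}4 .
\]
The middle inequality is equivalent to $12r^2-19r+8\ge0$, which holds because the
discriminant is negative. By induction, Lemma~\ref{lem:halve} applies in every
round. Since $\vol(B_0)\le\frac19(2r-1)n\dmax\le\frac19n\dmin$ and
$2^{\tau_2}>n/2$, we get $\vol(B_{\tau_2})<\dmin$. Thus $B_{\tau_2}$ is empty.
\end{proof}

\begin{remark}\label{rem:bip}
The complete bipartite graph $K_{m,m}$ has $\lambda_2=1$, so it is
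$(m,m)$-well-connected. Crash $t=\lfloor m/3\rfloor+1$ nodes on one side. The
other side falls silent in the first round of \FO, and all remaining nodes do so
in the second. Here $r=1$ and $t=(\frac16+o(1))n$, while
$\frac{40}{81}-\frac29=\frac{22}{81}>\frac16$. So $(iii)$ is false if the
assumption $t<n/10$ is removed. The example also shows that the constant
$\frac16$ in Lemma~\ref{lem:silent}(a) is optimal for $r=1$.
\end{remark}

\section{Proofs of technical results from Section~\ref{sec:prelim}}\label{sec:proofs2}

\subsection{Proof of Lemma~\ref{lem:pair}}

Substituting $L=D-A$ in~\eqref{eq:var} and expanding the square gives
\[
z^{\top}Az\ \le\ \eta\sum_v\deg(v)z(v)^2
+(1-\eta)\frac{\big(\sum_v\deg(v)z(v)\big)^2}{\vol(V)}.
\]
Take $z=\one_S/a+\one_T/b$. Then $\sum_v\deg(v)z(v)=2$ and
$\sum_v\deg(v)z(v)^2=\frac1a+\frac1b+\frac{2c}{ab}$, while
\[
z^{\top}Az=\frac{2e(S,T)}{ab}+\frac{2E(S)}{a^2}+\frac{2E(T)}{b^2}.
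\]
Discarding the last term proves the lemma. \qed

\section{Proofs of technical results from Section~\ref{sec:llb}}\label{sec:proofs3}

\subsection{Proof of Lemma~\ref{lem:avg}}

The matrix $P=I-L/(2\dmax)$ is symmetric and nonnegative, and $P\one=\one$. Hence
$\Phi(Pz)\le\Phi(z)$ for all $z$. Also $\Phi(z+z')\le\Phi(z)+\Phi(z')$.
By~\eqref{eq:update},
\[
x_i=Px_{i-1}+g_i,\qquad\text{where }\
g_i(v)=\frac1{2\dmax}\sum_{u\in N(v)\setminus N_i(v)}\big(x_{i-1}(v)-x_{i-1}(u)\big).
\]
Only edges with a faulty endpoint appear in these sums, and there are at most
$t\dmax$ of them. Each gives a positive term only at its endpoint with the larger
load, and that term is at most $1/(2\dmax)$. So $\Phi(g_i)\le t/2$. With
$z_0=x_0-\mu\one$, unrolling the recurrence yields
\[
\Phi(x_{\tau_1}-\mu\one)
=\Phi\Big(P^{\tau_1}z_0+\sum_{i=1}^{\tau_1}P^{\tau_1-i}g_i\Big)
\le\Phi(P^{\tau_1}z_0)+\tfrac12\tau_1t .
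\]

It remains to bound the first term. If $z\perp\one$, then
$\sum_v(z(v)-\bar z)^2\ge\|z\|_2^2$. So~\eqref{eq:var} and the identity
$z^{\top}Lz=\sum_{\{u,v\}\in E}(z(u)-z(v))^2$ give
\[
(1-\eta)\dmin\|z\|_2^2\ \le\ z^{\top}Lz\ \le\ 2\dmax\|z\|_2^2 .
\]
The eigenvalues of $P$ on $\one^{\perp}$ therefore lie in
$[0,1-(1-\eta)r/2]\subseteq[0,e^{-r/3}]$. As $z_0\perp\one$,
$\|z_0\|_2\le\sqrt n$ and $r\tau_1/3\ge2\log n$, we obtain
\[
\Phi(P^{\tau_1}z_0)\le\sqrt n\,\|P^{\tau_1}z_0\|_2\le n\,e^{-r\tau_1/3}\le1/n .
\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:silent}}

If $t=0$, no node can be the first to fall silent. Let $t\ge1$, and let $T$ be a
set of exactly $t$ nodes that contains all faulty ones. Put
$s=\lfloor t/2\rfloor+1\le t$. It suffices to show that fewer than $s$ nodes
outside $T$ fall silent. Suppose otherwise, and let $S$ consist of the first $s$
of them, with ties broken arbitrarily.

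In the round in which $v\in S$ falls silent, it misses the messages of more than
$\deg(v)/3$ neighbors. Each of these neighbors is in $T$ or fell silent in an
earlier round, so it is in $T$ or precedes $v$ in $S$. Summing over $v$ gives
$e(S,T)+E(S)>a/3$, where $a=\vol(S)$.

Let $b=\vol(T)$ and $h=\max\{a,b\}$. The left side of the inequality in
Lemma~\ref{lem:pair} is at least $2(e(S,T)+E(S))/(ah)>2/(3h)$, and $c=0$. Thus
\[
\frac23<\eta\Big(1+\frac h{\min\{a,b\}}\Big)+4(1-\eta)\frac h{\vol(V)}.
\]
Both sets have between $s$ and $t$ nodes. Hence $h\le t\dmax$,
$\min\{a,b\}\ge s\dmin$ and $\vol(V)\ge h+(n-t)\dmin$. Writing $k=t/s<2$ and
$\alpha=t/n$, we arrive at
\begin{equation}\label{eq:key}
\frac23<R:=\eta+\frac{\eta k}r+4(1-\eta)w,
\qquad\text{where }\ w=\frac{\alpha}{\alpha+(1-\alpha)r}\le\frac\alpha r .
\end{equation}
Under (a) we have $R\le(3\eta+4\alpha)/r\le\frac23$, a contradiction.

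\paragraph{The constants in (b).}
What remains is arithmetic. Condition (b) gives $r>0.45$ and
\[
w\le\min\Big\{\frac1{1+9r},\ \frac{40r-18}{81}\Big\}.
\]
Since $n>10t$, one of the following rows applies.
\[
\begin{array}{c|c|c|c}
t & k\le & n\ge & \eta<\\ \hline
1,\,2 & 1 & 11 & 0.06\\
3,\,4 & 1.5 & 31 & 0.05\\
\ge5 & 2 & 51 & 0.04
\end{array}
\]
If $r\ge0.72$, the first bound on $w$ gives $4w<0.535$, and $1/r<1.39$. If
$r\le0.72$, insert the second bound into $R$. On $[0.45,0.72]$ the resulting
expression has derivative $\frac{160}{81}(1-\eta)-\eta k/r^2>1.8-0.4>0$ in $r$. It
is therefore largest at $r=0.72$, where $4(40r-18)/81=8/15<0.535$. In both cases
\[
R\le0.535+\eta\,(0.465+1.39k).
\]
In the three rows the last term is at most $0.1113$, $0.1275$ and $0.1298$,
respectively. So $R<0.665<\frac23$, which contradicts~\eqref{eq:key}. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}

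We may assume that $B_i\ne\emptyset$. A node $v\in B_i$ received at least
$\frac23\dmin$ values in round $i$, and at least half of them exceeded $\mu+\eps$.
Their senders were active after round $i-1$, so they belong to $B_{i-1}$. Hence
$B_{i-1}\ne\emptyset$ and, with $a=\vol(B_i)$ and $b=\vol(B_{i-1})$,
\[
e(B_i,B_{i-1})\ \ge\ \tfrac13\dmin|B_i|\ \ge\ \tfrac13ra .
\]
Apply Lemma~\ref{lem:pair} to $S=B_i$ and $T=B_{i-1}$, multiply by $b$, and use
$c\le a$. Together with the hypothesis on $b$, this gives
\[
\frac{2r}3\ \le\ \eta\Big(\frac ba+3\Big)+\frac{4b}{\vol(V)}
\ \le\ \eta\Big(\frac ba+3\Big)+\frac{2r}3-5\eta .
\]
Therefore $b\ge2a$. \qed

\section{Conclusions and Open Problems}

The guarantees of \LLB{} follow from a bound on the excess load and two uses of
one spectral inequality. The proof also shows that $\lfloor\log n\rfloor$ median
rounds suffice under the hypotheses of Theorem~\ref{thm:main}$(iv)$.

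The accuracy obtained contains the factor $\tau_1$, because faulty nodes can
misplace load in every averaging round. It is natural to ask whether a different
deterministic rule achieves accuracy $O(t/n)$, for $t\ge1$, on the same graphs
and with the same round and communication costs.

\end{document}
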